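# Exact Order of Approximation by Deep Neural Network Operators with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costarelli proved that his $m$-layers neural network (NN) operators approximate each continuous function on $[-1,1]$ for some choice of the widths $n_1,\dots,n_m$. We replace this density theorem by two-sided estimates. An explicit alternating sum in the widths bounds the error, and gives its exact order when it is small. The constants do not depend on the depth, and no decay rate is required of the sigmoidal function. At fixed depth, we obtain a necessary and sufficient condition for convergence and the exact order on Hölder classes. This is done for arbitrary widths in the case of the logistic function, and for non-decreasing widths in general. In these cases, under Costarelli's assumptions, the least number of neurons giving accuracy $\delta$ on Lipschitz functions has order $\delta^{-2^{m-1}}$.

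**Keywords:** deep neural networks, neural network operators, order of approximation, lower estimates, sigmoidal functions, ReLU activation function.

**AMS Subject Classification:** 41A25; 41A30; 41A36.

## 1 Introduction

Cybenko's theorem [8] shows that shallow sigmoidal networks are universal approximators, but it does not produce the networks. NN operators do so explicitly, from samples of the target function. They originate with Cardaliaguet and Euvrard [2], and were developed for the logistic function in [1] and for general sigmoidal functions in [6]. For one layer, estimates in terms of the decay of the activation are given in [4], and inverse theorems in [3].

Costarelli [5] introduced $m$-layers operators $D^m_{\underline n}$, with widths $\underline n=(n_1,\dots,n_m)$. His main result [5, Theorem 3] is that $\inf_{\underline n}\|D^m_{\underline n}f-f\|_\infty=0$ for each $m\ge2$ and $f\in C[-1,1]$. He left open the effect of additional layers on the accuracy, and suggested from graphical examples that they improve it, as happens for general ReLU networks [10]. Sharma and Singh [9] then proved density results for Kantorovich versions. A convergence theorem and quantitative estimates for multivariate deep operators are reported in [11], of which we have seen only the abstract. We know of no earlier necessary condition on the widths, or matching lower estimate, for the operators of [5].

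Here we answer the question in [5]. Under the assumptions made there, the worst error on the unit ball of the Hölder space of exponent $\beta$ has exact order
$$
\min\Big\{1,\ \frac1{n_1^{\beta}}+\frac{n_1}{n_2}+\frac{n_1n_2}{n_3}+\dots+\frac{n_1\cdots n_{m-1}}{n_m}\Big\}. \tag{1.1}
$$
The operators converge for every continuous function if and only if (1.1) tends to zero. The upper estimate holds for all widths. The lower estimate and the necessity hold for all widths if the activation is logistic, and for $n_1\le\dots\le n_m$ in general.

For Lipschitz functions and accuracy $\delta$, the selection of widths in the proof of [5] leads to about $\delta^{-3^{m-1}}$ neurons. Formula (1.1) reduces this to $\delta^{-2^{m-1}}$ and shows that this order is optimal. We also remove the decay assumption of [5], and we prove two-sided estimates that are uniform in $m$.

Section 2 collects facts on a single layer. Two layers are treated in Section 3 and the general case in Section 4. Section 5 deals with specific activation functions.

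## 2 Preliminaries

Let $I=[-1,1]$ and $\theta(x)=x$. Throughout, $\sigma:\mathbb R\to\mathbb R$ is non-decreasing, with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$, and satisfies:

- $(\Sigma1)$ $\sigma-1/2$ is odd;
- $(\Sigma2^*)$ $\sigma$ is concave on $[0,\infty)$ and has a Lipschitz derivative near $0$ and near $1$.

Theorem 3 of [5] assumes in addition that $\sigma\in C^2(\mathbb R)$ and that $\sigma(x)=O(|x|^{-\alpha})$ at $-\infty$ for some $\alpha>1$.

Unless otherwise stated, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\sigma$. When the widths run through a sequence, we omit its index. The modulus of continuity is denoted by $\omega$.

Let $\sigma'$ be the right derivative on $[0,\infty)$, extended evenly. It is bounded, non-increasing on $[0,\infty)$, and has integral $1$. Hence
$$
\sum_{k\in\mathbb Z}\sigma'(u-k)\le C,\qquad |u|\sigma'(u)\le\tfrac12 . \tag{2.1}
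$$
Put
$$
H(u)=\tfrac12[\sigma(u)+\sigma(u+1)],\qquad \phi(u)=H(u)-H(u-1),\qquad q=H(0).
$$
Then $\phi$ is the density function $\phi_\sigma$ of [5, 6]. It is even and non-increasing on $[0,\infty)$, with $\phi(1)>0$ and $\sum_k\phi(u-k)=1$. We have $1/2<q\le3/4$, $H'(0)>0$, and $|H'(u)-H'(0)|\le C|u|$ on $\mathbb R$. In particular, $H(u)>q$ for $u>0$. On $[0,\infty)$, $H'$ is non-increasing and tends to $0$.

For $y\in\mathbb R$ set
$$
A_n(y)=\sum_{k=-n}^n\frac kn\,\phi(ny-k),\qquad B_n(y)=\sum_{k=-n}^n\phi(ny-k).
$$
The function $A_n$ is odd, and non-negative on $[0,\infty)$. The function $B_n$ is even, $B_n\le1$, and $B_n\ge\phi(1)$ on $I$. The shallow operators are
$$
(F_nf)(x)=\frac1{B_n(x)}\sum_{k=-n}^nf(k/n)\phi(nx-k),\qquad x\in I.
$$
Telescoping gives
$$
B_n(1-u/n)=H(u)-H(u-2n-1),\qquad A_n(1-u/n)=B_n(1-u/n)-P_n(u)/n, \tag{2.2}
$$
where
$$
P_n(u)=\sum_{l=1}^{2n}l\phi(u-l)=\sum_{l=1}^{2n}H(u-l)-2nH(u-2n-1).
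$$

We describe a layer by
$$
\varepsilon(n)=1-(F_n\theta)(1)=\frac{P_n(0)}{nB_n(1)},\qquad \lambda(n)=\frac{nH'(0)}{B_n(1)},\qquad b_n=\frac{\theta-F_n\theta}{\varepsilon(n)}.
$$
Clearly $\lambda(n)\asymp n$ and $\varepsilon(n)\ge\phi(1)/n$. Also $\varepsilon(n)\to0$, because $\sum_l\phi(l)<\infty$. Let
$$
M=\sum_{l\ge1}l\phi(l)=\sum_{l\ge1}H(-l)\in(0,\infty].
$$
If $M<\infty$, then $\varepsilon(n)\asymp1/n$. This is the case under the assumptions of [5].

The first estimate in part (ii) below is of a standard type; compare [4].

**Lemma 1.**

(i) *For almost every $y\ge0$, both $A_n'(y)$ and $B_n'(y)$ equal $-nH'(n(1-y))+O(1)$.*

(ii) *We have $\|F_nf-f\|_\infty\le C\omega(f,\varepsilon(n))$ for $f\in C(I)$. Moreover, $\|b_n\|_\infty\le C$, and $|b_n(1-t)-1|\le Cnt$ for $0\le t\le1$.*

(iii) *As $n\to\infty$, uniformly for $y\ge0$,*
$$
B_n(y)=H(n(1-y))+o(1),\qquad A_n(y)=\min\{y,1\}H(n(1-y))+o(1).
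$$

(iv) *For integers $n\ge U\ge1$ we have $b_n(1-U/n)\ge0$. With the convention $1/\infty=0$,*
$$
\lim_{n\to\infty}b_n(1-U/n)=\frac q{H(U)}\Big(1-\frac1M\sum_{l=1}^Ul\phi(l)\Big)<1 .
$$

*Proof.* (i) For $u\le n$, (2.1) gives $nH'(u-2n-1)\le C$ and $|P_n'(u)|\le C$. Now differentiate (2.2).

(ii) For $x\in I$,
$$
\sum_{k=-n}^n|k/n-x|\,\phi(nx-k)\le\frac2n\sum_{l=0}^{2n}(l+1)\phi(l)\le C\varepsilon(n).
$$
Together with $\omega(f,h)\le(1+h/\varepsilon(n))\,\omega(f,\varepsilon(n))$, this proves the first two claims. Next,
$$
n\varepsilon(n)\,b_n(1-u/n)=\frac{P_n(u)}{B_n(1-u/n)}-u. \tag{2.3}
$$
For $0\le u\le n$, the numerator and denominator on the right have derivatives $O(1)$ in $u$. So the right side differs from its value at $0$ by at most $C(1+P_n(0))u\le Cn\varepsilon(n)u$.

(iii) The formula for $B_n$ follows from (2.2). For $0\le y\le1$, we have $A_n(y)=yB_n(y)+O(\varepsilon(n))$ by (ii). For $y\ge1$, we have $0\le B_n(y)-A_n(y)\le P_n(0)/n\to0$.

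(iv) Since $\phi$ is even,
$$
b_n(1-U/n)=\frac{B_n(1)}{B_n(1-U/n)}\cdot\frac1{P_n(0)}\sum_{l=U+1}^{2n-U}l\phi(l).
$$
The last $U$ terms of $P_n(0)$ are $o(P_n(0))$: they tend to zero if $M<\infty$, and they are always at most $1$. The limit follows. □

## 3 Two-layers NN operators: approximation results

**Definition 1** ([5]). For $f\in C(I)$ and $x\in I$, let
$$
(D^2_{(n_1,n_2)}f)(x)=\frac1{B_{n_1}(x)}\sum_{k=-n_1}^{n_1}f(k/n_1)\,\phi\big(n_1(F_{n_2}\theta)(x)-k\big).
$$

By (2.1), $\sum_k|\phi'(u-k)|\le C$. Integration gives
$$
\sum_k|\phi(ny-k)-\phi(nx-k)|\le Cn|y-x|,\qquad x,y\in\mathbb R. \tag{3.1}
$$
The termwise estimate in [5] has $n^2$ in place of $n$.

**Theorem 1.** *For every $f\in C(I)$,*
$$
\|D^2_{(n_1,n_2)}f-f\|_\infty\le C\big[\omega(f,\varepsilon(n_1))+\|f\|_\infty n_1\varepsilon(n_2)\big].
$$
*Along a sequence with $n_1,n_2\to\infty$, we have $D^2_{(n_1,n_2)}f\to f$ uniformly if and only if $f(-1)=f(1)=0$ or $n_1\varepsilon(n_2)\to0$.*

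*Proof.* For the inequality, compare with $F_{n_1}f$, as in [5], and use (3.1) and Lemma 1(ii).

The function $y=F_{n_2}\theta$ maps $I$ into $I$ and tends uniformly to $\theta$. Put $\rho(x)=B_{n_1}(y(x))/B_{n_1}(x)$. This function is even and uniformly bounded, and, uniformly on $I$,
$$
D^2_{(n_1,n_2)}f=\rho\cdot\big((F_{n_1}f)\circ y\big)=\rho f+o(1).
$$
By Lemma 1(iii), $\rho\to1$ uniformly on compact subsets of $(-1,1)$. This gives convergence if $f(\pm1)=0$. Otherwise convergence requires $\rho(1)\to1$. Since $\rho(1)=H(n_1\varepsilon(n_2))/q+o(1)$, this forces $n_1\varepsilon(n_2)\to0$, which is also sufficient by the inequality. □

## 4 Multi-layers NN operators

**Definition 2** ([5]). For $\underline n\in\mathbb N_+^m$ and $x\in I$, put
$$
y_{m+1}(x)=x,\qquad y_j(x)=\frac{A_{n_j}(y_{j+1}(x))}{B_{n_j}(x)},\quad j=m,\dots,1,
$$
$$
(D^m_{\underline n}f)(x)=\frac1{B_{n_1}(x)}\sum_{k=-n_1}^{n_1}f(k/n_1)\,\phi(n_1y_2(x)-k).
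$$

The network has $\sum_j(2n_j+1)$ neurons, and the operator norm is at most $1/\phi(1)$. Each $y_j$ is odd and is non-negative on $[0,1]$, and $y_1=D^m_{\underline n}\theta$. We write $d_j=\theta-y_j$.

With $\varepsilon_j=\varepsilon(n_j)$ and $\lambda_j=\lambda(n_j)$, define
$$
a_j=(-1)^{j-1}\lambda_1\cdots\lambda_{j-1}\varepsilon_j,\qquad s_k=\sum_{j=1}^ka_j,\qquad \Lambda=\Lambda(\underline n)=\max_{1\le k\le m}|s_k| .
$$
Set also $s_0=0$, $\Lambda_j=\Lambda(n_j,\dots,n_m)$ and $\Lambda_{m+1}=0$. The definitions give
$$
|a_j|\le2\Lambda,\qquad \lambda_1\cdots\lambda_j\Lambda_{j+1}\le2\Lambda,\qquad \varepsilon_j\le\Lambda_j\le\varepsilon_j+\lambda_j\Lambda_{j+1}. \tag{4.1}
$$
Since $\lambda_j\varepsilon_j\ge c$, we get $\lambda_j\ge c\Lambda^{-1}\lambda_1\cdots\lambda_{j-1}$. So, if $\Lambda$ is below a threshold depending only on $\sigma$, then all $\lambda_j\ge2$ and
$$
\frac1{n_1}\le C\Lambda,\qquad \frac{n_j}{n_{j+1}}\le C\Lambda,\qquad \Lambda_{j+1}\le\Lambda,\qquad n_j\Lambda_{j+1}\le C2^{-j}\Lambda. \tag{4.2}
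$$

The next lemma shows that the partial sums $s_k$ appear in the error at different distances from the endpoint.

**Lemma 2.** *There is $\delta_0>0$, depending only on $\sigma$, such that the following hold for all $m\ge1$ and all $\underline n$.*

(i) *$\|d_1\|_\infty\le C\Lambda$.*

(ii) *If $U\ge1$ and $U\Lambda\le\delta_0$, then $|d_1(1)-s_m|\le C\Lambda^2$. Moreover, the points $x_k=1-U/n_k$, $1\le k\le m$, lie in $[0,1]$ and satisfy*
$$
|d_1(x_k)-s_{k-1}-a_kb_{n_k}(x_k)|\le C\Big[U\Lambda^2+H'(U-1)\max_{j>k}|a_j|\Big],
$$
*where an empty maximum is $0$.*

*Proof. Step 1: a recursion.* Fix $x=1-t\in[0,1]$, and evaluate all functions at $x$. We have
$$
d_j=\varepsilon_jb_{n_j}+\frac{A_{n_j}(x)-A_{n_j}(x-d_{j+1})}{B_{n_j}(x)}=\varepsilon_jb_{n_j}-\lambda_j\mu_jd_{j+1}, \tag{4.3}
$$
where, by Lemma 1(i), we may take
$$
\mu_j=\frac{B_{n_j}(1)}{H'(0)B_{n_j}(x)}\int_0^1H'(n_jt+\xi n_jd_{j+1})\,d\xi+O(1/n_j).
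$$
Since $|B_{n_j}(x)-B_{n_j}(1)|\le Cn_jt$, the properties of $H'$ give
$$
|\mu_j|\le C,\qquad |\mu_j-1|\le C\big(n_jt+n_j|d_{j+1}|+1/n_j\big), \tag{4.4}
$$
$$
|\mu_j|\le C\big(H'(n_jt-1)+1/n_j\big)\quad\text{if } n_j|d_{j+1}|\le1\le n_jt. \tag{4.5}
$$
Iterating (4.3), with $w_j=\mu_1\cdots\mu_{j-1}$, we obtain
$$
d_1=\sum_{j=1}^ma_jw_jb_{n_j}.
$$

*Step 2: splitting the sum.* Fix $U_0\ge2$ so that the bound in (4.5) is at most $1/2$ whenever $n_jt\ge U_0$. Assume in this step that
$$
n_{j+1}\ge U_0n_j\quad(j<m),\qquad \eta:=\sum_{j=1}^m\big(n_j\|d_{j+1}\|_\infty+1/n_j\big)\le1. \tag{4.6}
$$
Put $n_0=0$, and let $0\le k\le m$ satisfy $n_kt\le U_0$. By (4.4),
$$
V:=\sum_{j\le k}|\mu_j-1|\le C(n_kt+\eta)\le C.
$$
Hence $|w_j|\le e^V$ for $j\le k+1$, and $\sum_{j\le k}|w_{j+1}-w_j|\le Ve^V$. Summation by parts gives
$$
\sum_{j\le k}a_jw_j=s_kw_{k+1}-\sum_{j\le k}s_j(w_{j+1}-w_j).
$$
Also $\sum_{j\le k}|b_{n_j}-1|\le Cn_kt$ by Lemma 1(ii). Therefore
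$$
|w_{k+1}-1|+\frac1\Lambda\Big|\sum_{j\le k}a_jw_jb_{n_j}-s_k\Big|\le C(n_kt+\eta). \tag{4.7}
$$
On the other hand, for any $k<m$ with $n_{k+1}t\ge U_0$, we have $|\mu_j|\le1/2$ for all $j>k$. Thus
$$
\Big|\sum_{j>k}a_jw_jb_{n_j}\Big|\le C|w_{k+1}|\max_{j>k}|a_j|. \tag{4.8}
$$
Choose the largest $k$ with $n_kt\le U_0$. Then (4.7) and (4.8) show that (4.6) implies $\|d_1\|_\infty\le C_0\Lambda$, where $C_0$ depends only on $\sigma$.

*Step 3: induction.* We show by induction on $m$ that $\Lambda\le\delta_0$ implies (4.6), and hence $\|d_1\|_\infty\le C_0\Lambda$. Since $\Lambda_{j+1}\le\Lambda$, the inductive hypothesis gives $\|d_{j+1}\|_\infty\le C_0\Lambda_{j+1}$ for $1\le j<m$. This is trivial for $j=m$. By (4.2), $\eta\le C(C_0+1)\Lambda$. So (4.6) holds if $\delta_0$ is small enough, independently of $m$. This proves (i) for $\Lambda\le\delta_0$. For $\Lambda>\delta_0$, use $\|d_1\|_\infty\le C$.

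The first claim of (ii) is (4.7) with $t=0$ and $k=m$. Now take $t=U/n_k$. By (4.2), both $t$ and $n_{k-1}t$ are at most $CU\Lambda\le1$, after decreasing $\delta_0$. By (4.7) with index $k-1$, the first $k-1$ terms sum to $s_{k-1}+O(U\Lambda^2)$, and $w_k=1+O(U\Lambda)$. By (4.5), $|w_{k+1}|\le C(H'(U-1)+\Lambda)$. Now (4.8) completes the proof. □

**Theorem 2.** *There are $c,C,\delta_1>0$, depending only on $\sigma$, such that for all $m\ge2$, $\underline n\in\mathbb N_+^m$ and $f\in C(I)$,*
$$
\|D^m_{\underline n}f-f\|_\infty\le C\big[\omega(f,\varepsilon(n_1))+\|f\|_\infty\,n_1\Lambda(n_2,\dots,n_m)\big]. \tag{4.9}
$$
*If $\Lambda(\underline n)\le\delta_1$, then*
$$
c\Lambda(\underline n)\le\|D^m_{\underline n}\theta-\theta\|_\infty\le C\Lambda(\underline n),\qquad \|D^m_{\underline n}1-1\|_\infty\ge c\,n_1\Lambda(n_2,\dots,n_m). \tag{4.10}
$$
*In particular, $\Lambda(\underline n)\to0$ implies uniform convergence for every $f\in C(I)$, even if $m$ varies.*

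*Proof.* By (3.1), $\|D^m_{\underline n}f-F_{n_1}f\|_\infty\le C\|f\|_\infty n_1\|d_2\|_\infty$. Lemmas 1(ii) and 2(i) now give (4.9) and the upper bound in (4.10). The last assertion follows by (4.1).

For the lower bounds, put $r=q-1/2\in(0,1/4]$. Fix a large integer $U$, and then a small $\delta_1$. Let $\tau_k=b_{n_k}(x_k)$. By Lemma 2(ii), these choices can be made so that
$$
|d_1(1)-s_m|\le r\Lambda/2,\qquad |d_1(x_k)-(1-\tau_k)s_{k-1}-\tau_ks_k|\le r\Lambda/2 .
$$
By Lemma 1(iv) and (4.2), we can also arrange that all $\tau_k\in[0,1/4]$ if $M<\infty$, and that all $\tau_k\in[(1+r)/2,1]$ if $M=\infty$.

Take $k$ with $|s_k|=\Lambda$. If $M=\infty$, evaluate at $x_k$. If $M<\infty$, evaluate at $x_{k+1}$, or at $1$ when $k=m$. In each case the main term has modulus at least $r\Lambda$. Hence, for every $m\ge1$,
$$
\max_{[1-U/n_1,\,1]}|d_1|\ge r\Lambda/2 .
$$

Apply this to $(n_2,\dots,n_m)$. It gives $x=1-t$ with $t\le U/n_2$ and $|d_2(x)|\ge r\Lambda_2/2$. By (4.2), $n_1t+n_1|d_2(x)|+1/n_1\le C\Lambda$. So Lemma 1(i) yields
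$$
(D^m_{\underline n}1)(x)-1=\frac{B_{n_1}(x-d_2(x))-B_{n_1}(x)}{B_{n_1}(x)}=\frac{n_1d_2(x)}{B_{n_1}(x)}\big(H'(0)+O(\Lambda)\big).
$$
Decreasing $\delta_1$ finishes the proof. □

From now on $m\ge2$ is fixed, and constants may also depend on $m$. By (4.1),
$$
\Lambda(\underline n)\asymp R(\underline n):=\sum_{j=1}^mn_1\cdots n_{j-1}\,\varepsilon(n_j).
$$
Choosing $n_1,n_2,\dots$ successively makes $R$ arbitrarily small. Thus Theorem 2 contains [5, Theorem 3], without its decay assumption.

To treat large $\Lambda$, we must exclude that outer layers repair a large error made by inner ones.

**Lemma 3.** *Consider a sequence of widths with $n_1\le\dots\le n_m$ and $n_1\to\infty$. If $D^m_{\underline n}\theta\to\theta$ uniformly, then $\Lambda\to0$.*

*Proof.* Suppose not. We pass to subsequences freely.

*Step 1.* This step uses only that all the widths tend to infinity. Let $j$ be the largest index with $\Lambda_j\not\to0$. Then $j<m$ and $\Lambda_{j+1}\to0$. By (4.1) we may assume
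$$
n_j\Lambda_{j+1}\to\gamma\in(0,\infty].
$$
Write $d=d_{j+1}$, so that $\|d\|_\infty\le C\Lambda_{j+1}\to0$. Denote by $a'_{j+1},\dots,a'_m$ the terms of the alternating sum for $(n_{j+1},\dots,n_m)$. For points $z\to1$ in $I$, Lemma 1(iii) gives
$$
y_j(z)=\frac{H\big(n_j(1-z)+n_jd(z)\big)}{H(n_j(1-z))}+o(1). \tag{4.11}
$$
It also shows that, if $y_{i+1}(z)\to\ell\ne1$, then
$$
y_i(z)=\begin{cases}\ell/H(n_i(1-z))+o(1),&\ell<1,\\ o(1),&\ell>1.\end{cases} \tag{4.12}
$$

*Step 2.* Let $Z=[0,\infty)\setminus\{1,q,q^2,\dots\}$. It suffices to find points $z$ with
$$
n_j(1-z)\to0,\qquad n_jd(z)\to w\in[-\infty,\infty],\qquad H(w)/q\in Z. \tag{4.13}
$$
Indeed, the ordering of the widths then gives $n_i(1-z)\to0$ for $i\le j$. By (4.11), $y_j(z)$ tends to a point of $Z$. By (4.12), each further layer replaces a limit $\ell\in Z$ by $\ell/q$ or by $0$, both of which lie in $Z$. So $y_1(z)\not\to1$, a contradiction.

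We may assume that each ratio $a_k'/\Lambda_{j+1}$ converges. The limits are not all zero. Let $k$ be the last index with non-zero limit.

If $k=j+1$, then $d(1)=\varepsilon_{j+1}(1+o(1))$ by Lemma 2(ii). So (4.13) holds with $z=1$ and some $w\in(0,\infty]$.

If $k>j+1$, then $n_j/n_k\le n_{j+1}/n_k\to0$ by (4.2). Lemma 2(ii) with $U=1$ gives
$$
d(1)-d(1-1/n_k)=a'_k\big(1-b_{n_k}(1-1/n_k)\big)+o(\Lambda_{j+1}).
$$
By Lemma 1(iv), this difference divided by $\Lambda_{j+1}$ has a non-zero limit. If $\gamma=\infty$, one of the two points therefore gives $w=\pm\infty$, and $H(w)/q\in\{0,1/q\}\subset Z$.

If $\gamma<\infty$, the intermediate value theorem gives a non-empty open interval $J$ such that each $w\in J$ is eventually a value of $n_jd$ on $[1-1/n_k,1]$. If $H$ is not constant on $J$, it takes uncountably many values there, and one of them satisfies (4.13).

Suppose $H$ is constant on $J$. By concavity and symmetry, $\sigma$ is strictly increasing wherever $0<\sigma<1$. Hence $\sigma(w),\sigma(w+1)\in\{0,1\}$ for $w\in J$. If $H(w)\in\{0,1\}$, then (4.13) holds. Otherwise $\sigma(w)=0$ and $\sigma(w+1)=1$. Then $w<0$, so $\sigma(1)=1$, $q=3/4$, and $H(w)/q=2/3\in Z$. □

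For $0<\beta\le1$, let $\mathcal H_\beta$ be the set of functions on $I$ with $\|f\|_\infty\le1$ and $|f(x)-f(y)|\le|x-y|^\beta$. Put
$$
E_\beta(\underline n)=\sup_{f\in\mathcal H_\beta}\|D^m_{\underline n}f-f\|_\infty .
$$

**Theorem 3.** *Fix $m\ge2$, and consider widths $n_1\le\dots\le n_m$.*

(i) *Along a sequence of widths, $D^m_{\underline n}f\to f$ uniformly for all $f\in C(I)$ if and only if $R(\underline n)\to0$.*

(ii) *$E_1(\underline n)\asymp\min\{1,R(\underline n)\}$.*

(iii) *If $M<\infty$, then $E_\beta(\underline n)$ is bounded above and below by positive constant multiples of (1.1).*

*Proof.* The upper bounds and the sufficiency follow from Theorem 2 and the bound on the operator norms.

The function $g(x)=\operatorname{dist}(x,n_1^{-1}\mathbb Z)^\beta$ belongs to $\mathcal H_\beta$, and $D^m_{\underline n}g=0$. Hence
$$
E_\beta(\underline n)\ge(2n_1)^{-\beta}. \tag{4.14}
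$$
The same function shows that convergence for all $f$ forces $n_1\to\infty$. Lemma 3 then completes (i).

If $\Lambda\le\delta_1$, the lower bounds follow from (4.10) and (4.14). On the set of widths with $\Lambda>\delta_1$, the infimum of $E_1$ is positive. Otherwise (4.14) would give a sequence contradicting Lemma 3. Finally, $E_\beta\ge E_1/2$, since $\mathcal H_1\subset2\mathcal H_\beta$. □

**Corollary 1.** *Let $M<\infty$, and fix $m\ge2$ and $\beta$. Among non-decreasing widths, the least number of neurons for which $E_\beta\le\delta$ has exact order*
$$
\delta^{-(1+1/\beta)2^{m-2}},\qquad\delta\to0.
$$

*Proof.* Put $Q_j=n_1\cdots n_j/\delta$. If $E_\beta\le\delta$ and $\delta$ is small, Theorem 3 gives $Q_1\ge c\delta^{-1-1/\beta}$ and $n_{j+1}\ge cQ_j$. Thus $Q_{j+1}\ge cQ_j^2$, and $n_m\ge cQ_1^{2^{m-2}}$.

Conversely, take $n_1=\lceil(K/\delta)^{1/\beta}\rceil$ and $n_{j+1}=\lceil KQ_j\rceil$, with $K$ a large constant. These widths are non-decreasing, give $E_\beta\le\delta$, and have the stated total size. □

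*Remark 1.* The estimates for $E_\beta$ extend to the tensor product of $p$ copies of $D^m_{\underline n}$ on $I^p$, with constants depending on $p$. For the upper bound, change one variable at a time. For the lower bound, use functions of the first variable and set the others equal to $0$, noting that $(D^m_{\underline n}1)(0)=1$.

## 5 Activation functions and examples

We begin with the logistic function $\sigma_\ell(x)=(1+e^{-x})^{-1}$, for which the ordering of the widths can be dropped. Here $H$ is strictly increasing and $M<\infty$. By exponential decay, the functions in (2.3) converge locally uniformly in $u$, together with their first derivatives, to
$$
\psi(u)=\frac{P(u)}{H(u)}-u,\qquad P(u)=\sum_{l\ge1}H(u-l).
$$
We need the following properties:
$$
\psi(0)>0,\qquad \psi'(0)<0,\qquad \liminf_{u\to\infty}\psi(u)<0<\limsup_{u\to\infty}\psi(u). \tag{5.1}
$$
The first is clear. For the second, note that $0.61<q<0.62$, $H'(0)\ge1/8$ and $P(0)\ge H(-1)=1-q$. Also $P'(0)=\frac12\sum_{k\in\mathbb Z}\sigma_\ell'(k)\le\frac12(\frac14+1)$. Hence
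$$
\psi'(0)\le\frac5{8q}-\frac{1-q}{8q^2}-1<0 .
$$
For the third, $H(u)\psi(u)=\sum_{l\ge0}(l-u)\phi(u-l)$. So, as $u\to\infty$, $\psi(u)$ differs by $o(1)$ from the odd $1$-periodic function $\sum_{l\in\mathbb Z}(l-u)\phi(u-l)$. Its first Fourier coefficient has modulus $|\widehat\phi\,'(2\pi)|$. This is non-zero, because $\widehat\phi(\xi)=\pi\sin\xi/\sinh(\pi\xi)$. The periodic function therefore takes both signs.

Write $\Omega(g,h)$ for the oscillation of $g$ on $[1-h,1]$.

**Lemma 4.** *Let $\sigma=\sigma_\ell$, fix $m\ge1$, and let $\Lambda\to0$ along a sequence. Let $h>0$ vary along the sequence. Then, eventually,*

(i) *$\Omega(d_1,h)\ge ch$ if $h\le\Lambda$;*

(ii) *$\Omega(d_1,h)\ge c\lambda_1h$ if $h\le\Lambda_2$.*

*Proof.* We use induction on $m$, proving (ii) first. It is vacuous for $m=1$. For $m\ge2$, let $\Delta$ denote the increment between two points of $[1-h,1]$ that realize $\Omega(d_2,h)$. By (i) for $m-1$ layers, $|\Delta d_2|\ge ch$.

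Uniformly on this interval, $n_1(1-x)\to0$, $n_1(1-y_2)\to0$ and $y_1\to1$. Take increments in $y_1B_{n_1}=A_{n_1}(y_2)$ and use Lemma 1(i). This gives
$$
\Delta y_1=\lambda_1\big[(1+o(1))\Delta x-(1+o(1))\Delta y_2\big]=\lambda_1\big[(1+o(1))\Delta d_2+o(h)\big].
$$
Since $\Delta d_1=\Delta x-\Delta y_1$ and $\lambda_1\to\infty$, (ii) follows.

For (i), the inequality $\psi'(0)<0$ and $\varepsilon_1\asymp1/n_1$ give $\Omega(\varepsilon_1b_{n_1},h)\ge c\min\{h,\varepsilon_1\}$. By (4.3), (4.4) and Lemma 2(i),
$$
\Omega(d_1,h)\ge c\min\{h,\varepsilon_1\}-C\lambda_1\Lambda_2 .
$$
Fix a small $\kappa\in(0,1/2)$. If $\lambda_1\Lambda_2\le\kappa h$, then $\varepsilon_1\ge h/2$ by (4.1), and (i) follows. Otherwise, apply (ii) with $\kappa h/\lambda_1\le\min\{h,\Lambda_2\}$ in place of $h$. □

**Theorem 4.** *For $\sigma=\sigma_\ell$, Theorem 3 and Corollary 1 hold for arbitrary $\underline n\in\mathbb N_+^m$. Moreover,*
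$$
\|D^m_{\underline n}\theta-\theta\|_\infty\asymp\min\Big\{1,\ \sum_{j=1}^m\frac{n_1\cdots n_{j-1}}{n_j}\Big\}.
$$

*Proof.* We show that $D^m_{\underline n}\theta\to\theta$ uniformly implies $\Lambda\to0$, for any sequence of widths. This replaces Lemma 3, the only place where the ordering was used. It also bounds $\|D^m_{\underline n}\theta-\theta\|_\infty$ away from zero when $\Lambda>\delta_1$. With Theorem 2, this gives the displayed estimate.

*Step 1: all the widths tend to infinity.* Otherwise, pass to a subsequence on which each width is constant or tends to infinity, and at least one is constant. Form a network from the constant widths, in their original order.

The outputs of its layers are continuous and vanish at $0$. So they lie in $[0,1/2]$ on some interval $[0,x_0]$ with $0<x_0\le1/2$. On this interval the omitted layers act as the identity in the limit, by Lemma 1(iii). The reduced network therefore equals $x$ on $[0,x_0]$. Its defining formulas are real analytic on $\mathbb R$, so it equals $x$ on $\mathbb R$.

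Now let $x\to+\infty$. For fixed $n$, both $A_n(x)$ and $B_n(x)$ are asymptotic to positive multiples of $e^{-nx}$. Also $A_n>0$ on $(0,\infty)$, and $A_n(y)=O_n(|y|)$. Thus the innermost output tends to a positive constant, and the second grows exponentially. The third, and every later one, decays faster than any exponential. None equals $x$, a contradiction.

*Step 2.* Suppose that $\Lambda\not\to0$. Take $j,\gamma,d,a'_k$ as in Step 1 of Lemma 3, and again pass to subsequences freely. It suffices to find points $z$ with
$$
n_j(1-z)\to v<\infty,\qquad n_jd(z)\to w\in(0,\infty]\cup\{-\infty\}. \tag{5.2}
$$
Indeed, $H$ is strictly increasing, so by (4.11) the limit of $y_j(z)$ is then either $0$ or greater than $1$. By (4.12), $y_i(z)\to0$ for all $i<j$. Hence $y_1(z)\not\to1$, a contradiction. There are three cases.

*(a) $n_j\lambda_{j+1}\Lambda_{j+2}\to\infty$.* Apply Lemma 4(ii) to $(n_{j+1},\dots,n_m)$, with $h=\min\{1/n_j,\Lambda_{j+2}\}$. It gives $n_j\Omega(d,1/n_j)\to\infty$. So (5.2) holds with $w=\pm\infty$.

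*(b) $n_j\lambda_{j+1}\Lambda_{j+2}$ is bounded and $\gamma=\infty$.* Then $n_j\varepsilon_{j+1}\to\infty$ by (4.1). Hence $n_jd(1)\to+\infty$ by (4.3), (4.4) and Lemma 2(i).

*(c) $\gamma<\infty$.* We may assume that $n_ja_k'\to\gamma_k\in\mathbb R$ for each $k$. Let $k$ be the first index with $\gamma_k\ne0$. For fixed $U\ge1$, put $z=1-U/n_k$. By (4.2), $n_j(1-z)\le CUn_j\Lambda_{j+1}$, which is bounded. Lemma 2(ii) gives
$$
\liminf n_jd(z)\ge\gamma_k\frac{\psi(U)}{\psi(0)}-C\gamma H'(U-1).
$$
By (5.1), the right side is positive for a suitable large $U$. So (5.2) holds. □

The graphical examples of [5] use the logistic function with equal widths. By Theorem 4, this choice fails to converge uniformly for $f=\theta$ at every depth $m\ge2$. For two layers, the proof of Theorem 1 gives
$$
\lim_{n\to\infty}(D^2_{(n,n)}f)(1)=\frac{H(\psi(0))}{q}\,f(1)\approx1.35\,f(1).
$$

Next, the sigmoidal functions obtained by integrating central B-splines [7] satisfy $(\Sigma1)$, $(\Sigma2^*)$ and $M<\infty$. So Sections 3 and 4 cover the ReLU and RePU operators of [5]. For the ramp function, which is the ReLU case, $\varepsilon(n)=1/(3n)$ and $\lambda(n)=2n/3$. Thus
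$$
\Lambda(\underline n)=\frac13\max_{1\le k\le m}\Big|\sum_{j=1}^k\Big(-\frac23\Big)^{j-1}\frac{n_1\cdots n_{j-1}}{n_j}\Big| .
$$
If $3$ divides $n_1$ and $n_{j+1}=2n_j^2/3$, then $\Lambda=1/(3n_1)$, whereas $\sum_j|a_j|=m/(3n_1)$. The signs are therefore essential for estimates that are sharp uniformly in the depth.

Finally, $\sigma(x)=\frac12+\frac1\pi\arctan x$ is excluded from [5, Theorem 3], but is admissible here. We have $\phi(l)\asymp l^{-2}$, so $\varepsilon(n)\asymp n^{-1}\log(2n)$. For fixed $m$ and non-decreasing widths, convergence on $C(I)$ is equivalent to
$$
\frac{n_1\cdots n_{j-1}\log(2n_j)}{n_j}\to0,\qquad j=1,\dots,m.
$$

## 6 Conclusions

The density theorem of [5] has been sharpened to a convergence criterion and an exact order of approximation. In the settings of Corollary 1 and Theorem 4, the best error on $\mathcal H_1$ with at most $N$ neurons has order $N^{-1/2^{m-1}}$. Each additional layer thus halves the exponent.

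The loss arises at the endpoints, because every denominator in Definition 2 is evaluated at $x$. If each were evaluated at the input of its own layer, one would obtain $(F_{n_1}f)\circ(F_{n_2}\theta)\circ\dots\circ(F_{n_m}\theta)$. By Lemma 1(ii), its error is at most $C\omega(f,\sum_j\varepsilon(n_j))$, so our lower bounds do not concern that variant.

For activations other than the logistic function, we have not proved a lower estimate when the widths are unordered and $\Lambda$ is large. Whether the ordering can always be dropped remains open.
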